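# LOCALLY STATIONARY PROCESSES WITHOUT SMOOTH TIME-VARYING FILTERS

Claude

*Autonomous unpublished manuscript*

White noise passed through a smooth time-varying filter is locally stationary. We show that the converse is false in continuous time. There are covariances, with a finite decorrelation length and an arbitrarily slowly varying spectrum, for which no filter has a transfer function uniformly of Hölder class $C^s$, $s>3/2$, even if infinitely many noises are allowed. We also find the exact cost of sparse synthesis in a fixed local cosine basis. In its adapted basis, every locally stationary covariance is within $O(K^{-2})$, in operator norm, of a covariance generated from two noises by matrices of band width $K$. If the windows have equal lengths, its square root is within $O(K^{-1})$ of such a matrix. In bases of equal smooth windows, our examples show that neither rate can be improved by any choice of factor or of the number of noises.

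**Contents**

1. Introduction
2. Time-varying filters
3. Approximation by band filters

Appendix A. Construction of the covariances
Appendix B. Proof of Theorems 2.1 and 3.2
Appendix C. Proof of Theorems 2.2 and 3.1

**1. Introduction.** A nonstationary process can be modeled through its covariance operator $T$, or through a filter $L$ that produces it from white noise, so that $T=LL^*$. Priestley [16] and Dahlhaus [8] put their assumptions on the filter. Mallat, Papanicolaou and Zhang [15] put theirs on the covariance, which has the advantage of being unique. They call a process locally stationary when $T$ has rapid off-diagonal decay in a local cosine basis, and they prove that smooth filters generate such processes. If the converse held, the two kinds of model would be interchangeable. A sparse covariance could then always be simulated with an equally sparse filter.

We show that the covariance model is strictly larger. The counterexample can be taken arbitrarily close to a stationary moving average of order one, with coefficients that vary arbitrarily slowly. We then measure the gap between the two models. A band matrix of width $K$ approximates a locally stationary covariance faster than any power of $K$. For products $BB^*$, where $B$ has band width $K$ and acts on several noises, the worst-case error in a fixed basis is exactly of order $K^{-2}$. For the filter itself, with windows of equal length, it is exactly of order $K^{-1}$. This last rate is reached by $T^{1/2}$, so in the worst case nothing is gained from the freedom to choose $L$.

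Section 2 describes the examples and studies the regularity of their filters. Section 3 gives matching upper and lower bounds for band filters. The proofs are in the appendices.

**2. Time-varying filters.** We first define the two models and review what is known about their relation. Section 2.2 explains the obstruction informally, and Section 2.3 states the results. Norms of operators are operator norms on $\mathbf L^2$. A function is *band-limited to* $\nu$ if its Fourier transform is supported in $[-\nu,\nu]$ in each variable.

2.1. *Spectrum and amplitude.* Let $X$ be a real zero-mean process on $\mathbb R$, possibly a generalized one like white noise, with a bounded covariance operator $T$. The standard deviation of $\langle f,X\rangle$ is
$$\sigma(f)=\langle Tf,f\rangle^{1/2}.$$
The time-varying spectrum is the symbol $\Lambda$ of $T$, defined by
$$Tf(t)=\frac1{2\pi}\int\Lambda(t,\omega)\hat f(\omega)e^{i\omega t}\,d\omega. \tag{1}$$
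Let $\mathscr S$ be the class of covariance operators for which $\Lambda$ and each of its derivatives are bounded. This is the hypothesis of Theorem 2.3 of [15] with a constant stationarity length, so these covariances are locally stationary.

A filter model driven by finitely or countably many independent white noises $Z_n$ is
$$X(t)=\sum_n\frac1{2\pi}\int A_n(t,\omega)e^{i\omega t}\,d\hat Z_n(\omega). \tag{2}$$
We call a bounded continuous map $A=(A_n):\mathbb R^2\to\ell^2$ an *amplitude* of $T$ if (2) has covariance $T$. This means that for all compactly supported $f\in\mathbf L^2$,
$$\sigma(f)=\|G_Af\|,\qquad G_Af(\omega)=\frac1{\sqrt{2\pi}}\int\overline{A(t,\omega)}\,e^{-i\omega t}f(t)\,dt. \tag{3}$$
The Hölder classes $C^s$ are uniform over $\mathbb R^2$, and $|A|$ denotes the norm in $\ell^2$.

Theorem 2.4 of [15] states that (2), with one noise, is locally stationary if there are a function $l$ and an exponent $a<1/2$ such that, for all $k,j\ge0$,
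$$|\partial_t^k\partial_\omega^jA|\le D_{k,j}\,l(t)^{j-k},\qquad |l(t)-l(t')|\le C|t-t'|^{a},\qquad \inf l>0. \tag{4}$$
The converse holds for an invertible $T\in\mathscr S$. Indeed, Beals [1] proved that symbols with all derivatives bounded are preserved by operator inversion, and hence by the holomorphic functional calculus. Related results for invertible matrices are in [12, 14].

Without invertibility, the theory of nonnegative functions suggests that much regularity should survive. Fefferman and Phong [10] showed that a nonnegative function with bounded derivatives up to order four is a finite sum of squares of $C^{1,1}$ functions. In one variable, Bony [3] obtained two $C^m$ squares from a $C^{2m}$ function. Smooth counterexamples to $C^2$ regularity were found in four variables [4]. Using a biquadratic form of the kind discovered by Choi [6], Korobenko and Sawyer [13] found a smooth positive $3\times3$ matrix function of three variables that is not a finite sum of $C^{1,\delta}$ squares.

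From [4, 13] we take the idea of rescaling an object that is not a sum of squares and expanding a hypothetical factor. Their examples do not apply here, since our spectrum is scalar, depends on two variables and must vary arbitrarily slowly.

2.2. *The obstruction.* This section is only a guide to the proofs. If $T$ couples only times that differ by an integer, the process splits into time series on the grids $\theta+\mathbb Z$. We arrange that, on signals varying at a large scale $1/\varepsilon$, the covariance on such a grid acts like $\varepsilon^2H_\alpha$. Here $\alpha$ is proportional to $\theta/\varepsilon$ and
$$H_\alpha=-\frac{d^2}{dy^2}+\alpha^2-2\alpha\cos y+\lambda,\qquad y=\varepsilon t. \tag{5}$$
For a suitable $\lambda$, all these operators are nonnegative. At two values $\pm\alpha_0$ they have positive null vectors $\psi_\pm$, whereas $H_0$ is strictly positive.

At this scale a smooth filter could be linearized. It would express $H_\alpha$ as a sum of terms $Y_\alpha^*Y_\alpha$ with
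$$Y_\alpha=p_0(y)+p_1(y)\frac d{dy}+\alpha p_2(y).$$
Each $Y_{\pm\alpha_0}$ must annihilate $\psi_\pm$. But the equation $Y_\alpha\psi=0$ is affine in the pair $(\alpha,\log\psi)$. Hence each $Y_0$ annihilates $\sqrt{\psi_+\psi_-}$, which contradicts the strict positivity of $H_0$.

It remains to make slowly varying coefficients distinguish between nearby grids. This is done by aliasing: the logarithm of a band-limited function is in general not band-limited, so its mean over $\theta+\mathbb Z$ can depend on $\theta$.

2.3. *Regularity of amplitudes.* The following theorem shows that Theorem 2.4 of [15] has no converse.

THEOREM 2.1. *For each $0<\nu\le1$ there are two covariance operators in $\mathscr S$ of the following forms.*

(a) *The first is*
$$Tf(t)=b_0(t)f(t)-b_1(t)f(t+1)-b_1(t-1)f(t-1), \tag{6}$$
*where $b_0,b_1$ are real and band-limited to $\nu$, with $|b_0-2|\le\nu$ and $|b_1-1|\le\nu$.*

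(b) *The second has a $C^\infty$ kernel $R(t,t')$ that vanishes for $|t-t'|>3$, and its spectrum is band-limited to $3\nu$ in $t$.*

*Whatever the number of noises, neither operator has an amplitude in $C^s$ for any $s>3/2$, and neither has an amplitude satisfying* (4) *for any function $l$.*

The operators are constructed in Appendix A, and the proof is completed in Appendix B. Example (a) is a small, slow perturbation of differenced white noise, whose spectrum is $2-2\cos\omega$. Example (b) is the covariance of an ordinary Gaussian process with smooth paths. Its variance is finite at each time, but not bounded in time.

In both cases the ratio of the decorrelation length to the stationarity length is $O(\nu)$. Nevertheless $T$ is not a sum of squares of operators with $C^{1,1}$ symbols, so the Fefferman–Phong decomposition has no exact counterpart for operators. Some regularity is always available.

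THEOREM 2.2. *Every $T\in\mathscr S$ has an amplitude, with countably many noises, such that*
$$|A(z+h)-A(z)|\le C|h|\sqrt{\log(2/|h|)}\qquad (z\in\mathbb R^2,\ 0<|h|\le1). \tag{7}$$

The proof is in Appendix C. The supremum of the Hölder exponents that can be guaranteed therefore lies in $[1,3/2]$. We do not determine it. In operator norm, to which we now turn, the upper and lower bounds match.

**3. Approximation by band filters.** A sparse covariance is useful for estimation, while simulation calls for a sparse filter. We compare the two kinds of sparsity in the bases used to define local stationarity.

3.1. *Local cosine bases.* Given a partition of $\mathbb R$ into intervals $[a_p,a_{p+1}]$ of length $l_p$, a local cosine basis is an orthonormal basis
$$\phi_{p,k}(t)=g_p(t)\sqrt{2/l_p}\,\cos\big(\xi_{p,k}(t-a_p)\big),\qquad \xi_{p,k}=\pi(k+\tfrac12)/l_p, \tag{8}$$
where $p\in\mathbb Z$, $k\in\mathbb N$ and $g_p$ is a window for the $p$th interval. For two indices $i=(p,k)$ and $i'=(q,j)$, set
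$$d(i,i')=\max\big\{|p-q|,\ \pi^{-1}\max(l_p,l_q)\,|\xi_{p,k}-\xi_{q,j}|\big\}.$$
By Definition 1 of [15], $T$ is *locally stationary* in this basis if, for some $A_0\ge1$ and $0\le\mu<1$ and for all $n$,
$$l_p/l_q\le A_0|p-q|^\mu\quad(p\ne q),\qquad |\langle T\phi_i,\phi_{i'}\rangle|\le Q_n(1+d(i,i'))^{-n}. \tag{9}$$

A matrix has *width* $K$ if its entries vanish for $d(i,i')>K$. Each row then has at most $(2K+1)^2$ nonzero entries, so (9) gives
$$\sup_i\sum_{i'}(1+d(i,i'))^n\,|\langle T\phi_i,\phi_{i'}\rangle|<\infty\qquad\text{for all }n. \tag{10}$$
By the Schur test, the restriction $T^{[K]}$ of $T$ to this band satisfies $\|T-T^{[K]}\|=O(K^{-n})$ for all $n$. This is Theorem 2.2 of [15].

A *filter* is a bounded row of operators $B=(B_1,B_2,\dots)$, one for each noise. It generates the covariance $BB^*=\sum B_nB_n^*$. It has width $K$ if every $B_n$ does.

3.2. *Optimal rates.* We begin with the upper bounds, which are proved in Appendix C.

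THEOREM 3.1. *Let $T$ be locally stationary in a given local cosine basis. There is a constant $C$ such that the following hold for all $K\ge1$.*

(i) *Some filter $B$ of width $K$, with two noises, satisfies $\|T-BB^*\|\le CK^{-2}$.*

(ii) *If all the $l_p$ are equal, some filter $B$ of width $K$, with one noise, satisfies $\|T^{1/2}-B\|\le CK^{-1}$.*

Call the basis *uniform* if $a_p=pl$ and $g_p(t)=g(t-pl)$, with $g$ smooth and compactly supported. For $T\in\mathscr S$, the proof of Theorem 2.3 of [15] establishes (9) in a uniform basis. The next theorem therefore shows that both rates are optimal.

THEOREM 3.2. *Let $T$ be either of the operators constructed for Theorem* 2.1, *and fix a uniform basis. There is $c>0$ such that for all $K\ge1$, every filter $B$ of width $K$, with any number of noises, satisfies*
$$\sup_{\|f\|=1}\big|\,\|B^*f\|-\sigma(f)\big|\ge c/K. \tag{11}$$
*Consequently,*
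$$\|T-BB^*\|\ge c^2K^{-2},\qquad\text{and}\qquad\|L-B\|\ge cK^{-1}\ \text{ whenever }LL^*=T. \tag{12}$$

The proof is in Appendix B. A single covariance gives the lower bound at every $K$.

The closest quantitative results concern sums of squares of polynomials of degree $K$. Zhao and Gan [17] proved that the worst-case error for a nonnegative scalar trigonometric polynomial is of order $K^{-4}$, and the same rate on the cube is announced in [2]. The trigonometric case is the problem of Theorem 3.1(i) for a finitely dependent stationary field on a lattice. Theorem 3.2 shows that a slowly varying process on the line can be harder to synthesize than any such field, in any dimension. For matrix polynomials on the sphere, an upper bound of order $K^{-2}$ is due to Fang and Fawzi [9].

3.3. *Consequences for synthesis and estimation.* An estimator of the form $\tilde B\tilde B^*$ is positive and easy to simulate. For our examples, if $\tilde B$ has width $K$, its error is at least $c^2K^{-2}$ however many realizations are observed. Positivity is not the cause, since $T^{[K]}+\|T-T^{[K]}\|I$ is positive and has error $O(K^{-n})$.

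Adding white noise of variance $\delta$ makes these covariances invertible and restores a smooth filter. However, reproducing $T+\delta I$ to within the noise level $\delta$ requires a width of order $\delta^{-1/2}$, by (12). Theorem 3.1(i), with a third noise, shows that this width suffices.

The constant $c$ depends on the basis, which is held fixed as $K$ grows. It also depends on $\nu$, and the value given by our proof is at least exponentially small in $1/\nu$. The results thus concern a given process, and do not conflict with asymptotic theories such as [8].

## APPENDIX A

**Construction of the covariances.** For $z=(\theta,\kappa)$, let
$$W_zf(t)=e^{i\kappa(t-\theta)}f(t-\theta),$$
and write $\tau_x=W_{(x,0)}$. These operators commute up to scalars of modulus one.

Consider a countable family of functions $F_i\in\mathbf L^2$ and points $z_i=(\theta_i,\kappa_i)$, and put $s_i=\sigma(W_{z_i}F_i)$. We call it a *test family of scale* $\varepsilon$ if
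$$\sum_i(1+|z_i|/\varepsilon)^4\,(\varepsilon\|F_i\|+s_i)<C_0\,\varepsilon, \tag{13}$$
$$\Big\|\sum_i\theta_iF_i\Big\|+\Big\|\sum_i\kappa_iF_i\Big\|<C_0\,\varepsilon^2, \tag{14}$$
$$\sigma\Big(\sum_iF_i\Big)>\varepsilon+\sum_is_i. \tag{15}$$

PROPOSITION A.1. *For $0<\nu\le1$ there are operators in $\mathscr S$ of the forms* (a) *and* (b), *and positive constants $C_0,P,\delta_0$, such that each operator has the following properties.*

(i) *For every small dyadic $\varepsilon$, it has a test family of scale $\varepsilon$ supported in a translate of $\mathbb Z+[0,\varepsilon]$. It has another whose Fourier transforms are supported in $[\varepsilon^{-4},\infty)$.*

(ii) *With $f_0=\sqrt2\,\mathbf 1_{[0,1/2]}$, the function $x\mapsto\sigma(\tau_xf_0)$ varies by at least $\delta_0$ on every interval of length $P$ outside a bounded set.*

We first build one operator for each scale, and then join the scales.

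*The periodic model.* Consider (5) on $2\pi$-periodic functions. For $\lambda=0$, its lowest eigenvalue is continuous in $\alpha$, and it is even, by the shift $y\mapsto y+\pi$. It vanishes at $\alpha=0$ and is at least $\alpha^2-2|\alpha|$. The trial function $1+\cos y$ shows that it is at most $-1/9$ at $\alpha=2/3$.

We can therefore fix $\lambda\in[1/9,1]$ and $\alpha_0\in(0,2)$ so that the lowest eigenvalue $E(\alpha)$ of $H_\alpha$ satisfies
$$E\ge0,\qquad E(\pm\alpha_0)=0,\qquad E(0)=\lambda.$$
This eigenvalue is simple. Its positive eigenfunction $\psi_\alpha$, normalized by $\min\psi_\alpha=6$, depends continuously on $\alpha$ in $C^3$. Put
$$\psi_\pm=\psi_{\pm\alpha_0},\qquad\psi_*=\sqrt{\psi_+\psi_-},\qquad h_\pm=\psi_*/\psi_\pm=\sum_{n\in\mathbb Z}h_{\pm,n}e^{iny}.$$
The coefficients $h_{\pm,n}$ decay rapidly. Since $h_+h_-=1$,
$$h_\pm\psi_\pm=\psi_*,\qquad h_+'\psi_++h_-'\psi_-=0. \tag{16}$$
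Fix $0<\gamma\le1/2$ such that
$$\sqrt{19\gamma}\,\sum_{\pm,n}|h_{\pm,n}|\max\psi_\pm\le\tfrac12. \tag{17}$$

*Aliasing.* Fix an integer $P\ge16\pi/\nu$. For $0<\rho<1$, let
$$m(t)=(1+\rho^{2P})^{-1/P}\,\big|1-\rho e^{2\pi i(t+1/4)/P}\big|^2.$$
This function is band-limited to $2\pi/P$. Expand its logarithm with the formula $\log|1-\rho e^{ix}|^2=-\sum_{n\ne0}\rho^{|n|}e^{inx}/|n|$. The constant and the terms with $P\mid n$ add up to
$$\ell(t)=\frac1P\log\Big(1+\frac{2\rho^P}{1+\rho^{2P}}\sin2\pi t\Big).$$
Thus $\ell$ has period $1$, $\ell(0)=0$ and $\ell'(0)>0$.

Divide each remaining term by $e^{2\pi in/P}-1$, whose modulus is at least $4/P$, and call the sum $\log v$. Then $v$ is smooth, positive and periodic, and
$$m(t)v(t)=e^{\ell(t)}v(t+1). \tag{18}$$
Both $m$ and $v$ tend uniformly to $1$ as $\rho\to0$. Fix $\rho$ so that $|m-1|\le\nu/6$ and $|v^2-1|\le\gamma$. From now on, constants may depend on these choices but not on $\varepsilon$.

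*One scale.* Let $V(y)=\lambda-\sin y-\cos^2y$, so that $|V|\le2$. Define
$$D_\varepsilon f(t)=f(t+1)-m(t)(1-\varepsilon\cos\varepsilon t)f(t),\qquad T_\varepsilon=D_\varepsilon^*D_\varepsilon+\varepsilon^2\big(V(\varepsilon t)+10\gamma\big).$$
This operator has the form (6). For small $\varepsilon$, its coefficients are band-limited to $\nu/2$ and differ from $1+m^2$ and $m$ by $O(\varepsilon)$.

LEMMA A.2. *For small $\varepsilon$, the operator $T_\varepsilon$ is positive and has both test families of Proposition* A.1(i), *with $C_0$ independent of $\varepsilon$.*

PROOF. Put $r(t)=e^{\ell(t)}(1-\varepsilon\cos\varepsilon t)$, and define a symmetric operator $\mathcal M$ by
$$\langle\mathcal Mg,g\rangle=\int|g(t+1)-r(t)g(t)|^2\,dt+\varepsilon^2\int V(\varepsilon t)|g(t)|^2\,dt. \tag{19}$$
By (18), $D_\varepsilon(vg)(t)=v(t+1)[g(t+1)-r(t)g(t)]$. The bounds $|v^2-1|\le\gamma\le1/2$ and $|V|\le2$ give
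$$(1-\gamma)\langle\mathcal Mg,g\rangle+\gamma\varepsilon^2\|g\|^2\le\langle T_\varepsilon(vg),vg\rangle\le(1+\gamma)\langle\mathcal Mg,g\rangle+19\gamma\varepsilon^2\|g\|^2. \tag{20}$$

The operator $\mathcal M$ acts separately on each grid $t+\mathbb Z$, and $\alpha(t)=\ell(t)/\varepsilon$ is constant on each grid. Explicitly,
$$\begin{aligned}\mathcal Mg(t)={}&\big[(1-r(t))^2+\varepsilon^2V(\varepsilon t)\big]g(t)+r(t)\big[2g(t)-g(t+1)-g(t-1)\big]\\&+\big[r(t)-r(t-1)\big]g(t-1).\end{aligned}$$
If $|\alpha|\le4$, then with $y=\varepsilon t$,
$$r(t)-1=\varepsilon(\alpha-\cos y)+O(\varepsilon^2),\qquad r(t)-r(t-1)=\varepsilon^2\sin y+O(\varepsilon^3).$$
Hence, for smooth periodic $\psi$,
$$\mathcal M[\psi(\varepsilon\,\cdot)](t)=\varepsilon^2(H_\alpha\psi)(\varepsilon t)+O(\varepsilon^3\|\psi\|_{C^3}). \tag{21}$$

On such a grid we use the classical ground state argument, with $\Psi(t)=\psi_\alpha(\varepsilon t)$. Multiplying
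$$2|g(t)g(t+1)|\le\frac{\Psi(t+1)}{\Psi(t)}|g(t)|^2+\frac{\Psi(t)}{\Psi(t+1)}|g(t+1)|^2$$
by $r(t)>0$ and summing over the grid gives
$$\sum\bar g\,\mathcal Mg\ge\sum\frac{\mathcal M\Psi}{\Psi}|g|^2\ge\varepsilon^2\big(E(\alpha)-C\varepsilon\big)\sum|g|^2. \tag{22}$$
On a grid with $|\alpha|>4$, either $r\ge1+2\varepsilon$ throughout or $0<r\le1-2\varepsilon$ throughout. By the triangle inequality, the first term of (19) then contributes at least $4\varepsilon^2\sum|g|^2$, which dominates the second. Thus $\mathcal M\ge-C\varepsilon^3$, and (20) shows that $T_\varepsilon\ge0$ for small $\varepsilon$.

Let $N=\lceil\varepsilon^{-3}\rceil$ and let $w$ be the indicator of $\bigcup_{j=1}^N[j,j+1/N]$, so that $\|w\|=1$. With $\theta=\varepsilon\alpha_0/\ell'(0)$, define
$$F_{\pm,n}(t)=h_{\pm,n}\,e^{in\varepsilon t}\,\psi_\pm(\varepsilon t)\,v(t\pm\theta)\,w(t),\qquad z_{\pm,n}=(\pm\theta,-n\varepsilon).$$
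With errors measured in $\mathbf L^2$,
$$W_{z_{\pm,n}}F_{\pm,n}=h_{\pm,n}\big(vg_\pm+O(\varepsilon^2)\big),\qquad g_\pm(t)=\psi_\pm(\varepsilon t)\,w(t\mp\theta).$$
On the support of $g_\pm$ we have $\alpha(t)=\pm\alpha_0+O(\varepsilon)$. By (21), $\mathcal Mg_\pm=O(\varepsilon^3)$ there, except on the first and last intervals, whose total length is $2/N$. Hence $\langle\mathcal Mg_\pm,g_\pm\rangle=O(\varepsilon^3)$, and (20) gives
$$s_{\pm,n}\le|h_{\pm,n}|\big(\varepsilon\sqrt{19\gamma}\max\psi_\pm+O(\varepsilon^{3/2})\big).$$
This proves (13). By (17), it also gives $\sum s_i<\varepsilon$ for small $\varepsilon$.

By (16),
$$\sum\theta_iF_i=\theta\,\psi_*(\varepsilon t)\,[v(t+\theta)-v(t-\theta)]\,w(t),$$
$$\sum\kappa_iF_i=i\varepsilon\,(h_+'\psi_+)(\varepsilon t)\,[v(t+\theta)-v(t-\theta)]\,w(t).$$
Both are $O(\varepsilon^2)$, which proves (14).

Similarly, $\sum F_i=2v(t)\psi_*(\varepsilon t)w(t)+O(\varepsilon^2)$. On the support of $w$ we have $\alpha(t)=O(\varepsilon^2)$. Since $\psi_*\ge6$, (20) and (22) yield
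$$\sigma\Big(\sum F_i\Big)^2\ge\big(4\cdot36\,(1-\gamma)\lambda-o(1)\big)\varepsilon^2\ge(8-o(1))\,\varepsilon^2.$$
This proves (15). The family is supported in $\mathbb Z+[0,\varepsilon]$.

For the second family, note that $T_\varepsilon$ commutes with multiplication by $e^{2\pi ijt}$ for $j\in\mathbb Z$. So the functions $e^{2\pi ijt}F_i$ satisfy (13)–(15) with the same values. Project them onto the frequencies above $\varepsilon^{-4}$. The change in each function tends to $0$ as $j\to\infty$. By dominated convergence, the strict inequalities persist for large $j$. □

*Joining the scales.* Let $(\varepsilon_n)_{n\ge n_0}$ take each dyadic value below a small $\varepsilon_0$ infinitely often. Let $\chi$ be a Schwartz function, band-limited to $\nu/4$, with $0\le\chi\le1=\chi(0)$. Put
$$\chi_n(t)=\frac n{n+1}\,\chi\Big(\frac{t-x_n}n\Big).$$
Each $\chi_n$ vanishes at infinity and has supremum below $1$. We can thus choose multiples $x_n\to\infty$ of $P$ inductively, so that every partial sum of $\sum\chi_n^2$ has supremum below $1$.

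Then $\beta(t)=\sum\chi_n(t)\chi_n(t+1)$ lies in $[0,1]$, and the operator
$$T=\sum_n\chi_n\,\tau_{x_n}T_{\varepsilon_n}\tau_{x_n}^*\,\chi_n+D_0^*(1-\beta)D_0$$
is positive. It has the form (6), with coefficients band-limited to $\nu$. If $b_{0,n},b_{1,n}$ are the coefficients of $\tau_{x_n}T_{\varepsilon_n}\tau_{x_n}^*$, then
$$b_1-m=\sum\chi_n(t)\chi_n(t+1)(b_{1,n}-m),$$
$$\begin{aligned}b_0-1-m^2={}&\sum\chi_n^2\,(b_{0,n}-1-m^2)+\sum\chi_n(t)[\chi_n(t)-\chi_n(t-1)]\\&+m^2\sum\chi_n(t)[\chi_n(t)-\chi_n(t+1)].\end{aligned}$$
By the Cauchy–Schwarz inequality, both differences are uniformly $O(\varepsilon_0+n_0^{-1/2})$. Taking this small gives the bounds in (a), and Bernstein's inequality gives $T\in\mathscr S$.

It also gives (ii). Indeed, $\sigma(\tau_xf_0)^2=2\int_0^{1/2}b_0(x+t)\,dt$, and the same average of $1+m^2$ is a nonconstant function of period $P$.

As $n\to\infty$, $\chi_n(x_n+\cdot)\to1$ locally uniformly, and therefore $\sum_{j\ne n}\chi_j^2(x_n+\cdot)\to0$. Along the indices with $\varepsilon_n=\varepsilon$, it follows that
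$$\tau_{x_n}^*T\tau_{x_n}\to T_\varepsilon\quad\text{weakly}. \tag{23}$$
By dominated convergence, translating the families of Lemma A.2 by a large such $x_n$ gives test families for $T$. This proves (i) in case (a).

*A smooth kernel.* Let $\varphi_1$ be a Schwartz probability density band-limited to $\nu$. Let $\varphi_2$ be a smooth probability density supported in $[-1,1]$. Define
$$p(t,y)=\int\varphi_1(t-x)\,(1+|x|)\,\varphi_2\big((1+|x|)y\big)\,dx,\qquad Sf(t)=\int p(t,y)f(t-y)\,dy.$$
The function $p$ is smooth and vanishes for $|y|>1$. In $t$, it grows at most linearly and is band-limited to $\nu$. Moreover,
$$\int p(t,y)\,dy=1,\qquad\int p(t+y,y)\,dy\le\int\sup_{|y|\le1}\varphi_1(x+y)\,dx<\infty, \tag{24}$$
so $S$ is bounded.

The kernel $R(t,t-x)$ of the positive operator $STS^*$ is a sum of three terms
$$\int p(t,y)\,b(t-y)\,p(t-x,y-x-j)\,dy,\qquad j=0,\pm1,$$
where $b$ is the corresponding coefficient in (6). It is smooth, vanishes for $|x|>3$ and is band-limited to $3\nu$ in $t$. By (24), $\int|R(t,t-x)|\,dx$ is bounded in $t$. The spectrum is therefore bounded and band-limited, so $STS^*$ belongs to $\mathscr S$ and has the form (b).

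Finally, $\tau_x^*S^*\tau_x\to I$ strongly as $|x|\to\infty$. This holds on continuous compactly supported functions by dominated convergence, and extends by density. Hence (23) and (ii) also hold for $STS^*$, and Proposition A.1 is proved. □

## APPENDIX B

**Proof of Theorems 2.1 and 3.2.** Let $T$ be either operator of Proposition A.1. The operator $W_z^*TW_z$ has symbol $\Lambda(\cdot+z)$. By the Calderón–Vaillancourt theorem [5], the norm of an operator is bounded by the suprema of finitely many derivatives of its symbol. Thus $z\mapsto W_z^*TW_z$ is smooth in norm, with bounded derivatives.

Taking the second difference of the nonnegative function $z\mapsto\sigma(W_zF)^2$, we get
$$\sigma(W_{z+h}F)^2\le2\sigma(W_zF)^2+C|h|^2\|F\|^2. \tag{25}$$

Fix a Schwartz function $\Phi$ on $\mathbb R^2$ whose Fourier transform is real, even, supported in $(-1,1)^2$ and equal to $1$ near $[-\frac12,\frac12]^2$. Put $\Phi_K(z)=K^2\Phi(Kz)$. Both theorems follow from one lemma.

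LEMMA B.1. *Let a closed subspace $\mathcal V\subset\mathbf L^2$ contain a test family of scale $\varepsilon$. Let $Y_z$, $z\in\mathbb R^2$, be linear maps from $\mathcal V$ into a Hilbert space. Suppose that for each $F\in\mathcal V$, the function $z\mapsto Y_zF$ is continuous and band-limited to $K$, and that*
$$\big|\,\|Y_zF\|-\sigma(W_zF)\big|\le(\eta+C_1|z|^2)\|F\|. \tag{26}$$
*There is $c_1\in(0,1)$, depending only on $T,C_0,C_1$, such that $1\le K\le c_1/\varepsilon$ implies $\eta\ge c_1\varepsilon$.*

PROOF. We may assume $\eta\le\varepsilon\le1/K$. The function $z\mapsto Y_zF$ grows at most quadratically and equals its convolution with $\Phi_{2K}$. Differentiating this convolution shows that the first derivatives of $Y_z$ at $0$ have norm at most $CK$.

For $z$ on the segment $[0,z_i]$ and $y\in\mathbb R^2$, (25) and (26) give
$$\|Y_{z-y/K}F_i\|\le C(1+|y|^2)\,e_i,\qquad e_i=s_i+\big(K^{-1}+|z_i|+|z_i|^2\big)\|F_i\|.$$
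Differentiating the convolution twice, we find that the second derivatives of $Y_zF_i$ on this segment are at most $CK^2e_i$. By Taylor's formula,
$$\big\|Y_{z_i}F_i-Y_0F_i-\theta_i(\partial_\theta Y)_0F_i-\kappa_i(\partial_\kappa Y)_0F_i\big\|\le CK^2|z_i|^2e_i.$$

Sum over $i$. By (13) and $K\varepsilon\le1$, the remainders total at most $CK\varepsilon^2$. By (14), the sum of the first order terms also has norm at most $CK\varepsilon^2$. Hence
$$\Big\|Y_0\sum F_i\Big\|\le\sum\|Y_{z_i}F_i\|+CK\varepsilon^2.$$
Apply (26) to both sides and use (13) and (15). This gives $\varepsilon\le C\eta+CK\varepsilon^2$, which proves the lemma. □

*Amplitudes.* Suppose that $T$ has an amplitude $A\in C^s$, where we may take $3/2<s<2$.

We first bound $G_E$ for a smooth $\ell^2$-valued function $E$. If $f$ is supported in $I=[t_0,t_0+\delta]$, then
$$\sqrt{2\pi}\,G_Ef(\omega)=\overline{E(t_0,\omega)}\,\hat f(\omega)+\int_I\overline{\partial_tE(x,\omega)}\;\widehat{f\mathbf 1_{[x,\infty)}}(\omega)\,dx.$$
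Plancherel's formula gives
$$\|G_Ef\|\le\Big(\sup_{I\times\mathbb R}|E|+\delta\sup_{I\times\mathbb R}|\partial_tE|\Big)\|f\|. \tag{27}$$

If $E$ is bounded and band-limited to $J\ge1$, the inverse Fourier transform of $G_Ef$ is supported within distance $J$ of $I$. Now let $f$ be supported in a translate of $\mathbb Z+[0,\delta]$, with $\delta\le1$, and split it into its intervals. Each resulting term is orthogonal to all but $O(J)$ of the others. With Bernstein's inequality, we obtain
$$\|G_Ef\|\le C\sqrt J\,(1+\delta J)\sup|E|\;\|f\|. \tag{28}$$

Let $A^K=A*\Phi_K$, so that $\sup|A-A^K|\le CK^{-s}$. Taking $\delta=1$ in (28) shows that $G_{A^K}$ is bounded. Next take $\delta=\varepsilon\le1/K$, apply (28) to $A^{2J}-A^J$ for $J=K,2K,4K,\dots$, and sum. Because $s>3/2$, the series converges, and (3) gives
$$\big|\,\|G_{A^K}f\|-\sigma(f)\big|\le C\big(K^{1/2-s}+\varepsilon K^{3/2-s}\big)\|f\|\le CK^{1/2-s}\|f\|$$
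for every $f$ supported in a translate of $\mathbb Z+[0,\varepsilon]$.

This class of functions is preserved by every $W_z$. The maps $Y_z=G_{A^K(\cdot+z)}$ are strongly continuous and band-limited to $K$ in $z$. A change of variables gives $\|Y_zF\|=\|G_{A^K}W_zF\|$. Thus Lemma B.1 applies to the first test family, with $\eta=CK^{1/2-s}$. For $K=c_1/\varepsilon$ it yields $\varepsilon\le C\varepsilon^{s-1/2}$, which is false for small $\varepsilon$.

Now suppose that an amplitude satisfies (4). We have $\sigma(\tau_xf_0)=\|G_{A(\cdot+x,\cdot)}f_0\|$. By (27), applied to $\partial_tA$, this function of $x$ is Lipschitz, with derivative at most $C\sup_{[x,x+1]}(l^{-1}+l^{-2})$.

By Proposition A.1(ii), every interval of length $P+1$ outside a bounded set therefore contains a point where $l\le C$. The Hölder condition in (4) then makes $l$ bounded. Since also $\inf l>0$, all derivatives of $A$ are bounded, which we have just excluded. This proves Theorem 2.1. □

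*Band filters.* A filter of width $K$ also has every larger width, so it suffices to treat large $K$. Let $\eta_0$ be the left side of (11). We may assume $\eta_0\le1$, so that $\|B\|\le\|T\|^{1/2}+1$.

Put $K'=K\max(l,\pi/l)$, and choose a dyadic $\varepsilon$ with $c_1/2<K'\varepsilon\le c_1$. The constant $C_1$ found below does not depend on $B$, $K$ or $\varepsilon$, so neither does $c_1$. Let $\mathcal V$ be the space of functions with frequencies in $[\varepsilon^{-4},\infty)$.

Write $\xi_k=\pi(k+\frac12)/l$. For a bounded function $h$ supported in a fixed interval, define
$$(\mathcal C[h]F)_{p,k}=\frac1{\sqrt{2l}}\int F(t)\,h(t-pl)\,e^{-i\xi_k(t-pl)}\,dt.$$
Bessel's inequality gives $\|\mathcal C[h]\|\le C\sup|h|$. Let $U_z$ multiply the coordinate $(p,k)$ by $e^{i(\kappa pl-\theta\xi_k)}$. Splitting the cosine into two exponentials, we find that the coefficient sequence of $W_zF$ is
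$$U_z\,\mathcal C[g^z]F+N_zF,\qquad g^z(t)=g(t+\theta)e^{i\kappa t},$$
where
$$|(N_zF)_{p,k}|=\frac1{\sqrt{2l}}\Big|\int W_zF(t)\,e^{i\xi_kt}\,g(t-pl)\,dt\Big|.$$

Let $F\in\mathcal V$ and $|z|\le1$. The function $e^{i\xi_kt}W_zF$ has a primitive in $\mathbf L^2$ of norm at most $(\varepsilon^{-4}-1+\xi_k)^{-1}\|F\|$. Integrating by parts and summing over $p$, then over $k$, gives $\|N_zF\|\le C\varepsilon^2\|F\|$. Also, $g^z=g+\theta g'+i\kappa tg+O(|z|^2)$ uniformly.

Identify $B^*$ with its matrix, let $U_z$ act in the same way on each noise, and set
$$Y_z=U_z^*B^*U_z\;\mathcal C[\,g+\theta g'+i\kappa tg\,].$$
Since $B$ has width $K$, the factor $U_z^*B^*U_z$ is a trigonometric polynomial in $z$ with frequencies in $[-K',K']^2$. The other factor is affine in $z$. Hence $Y_z$ is band-limited to $K'$.

For $|z|\le1$, the estimates above give (26) with $\eta=\eta_0+C\varepsilon^2$. For $|z|>1$, (26) holds because $\|Y_z\|\le C|z|$. Lemma B.1 now gives $\eta_0\ge c_1\varepsilon-C\varepsilon^2$, which proves (11).

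The first inequality in (12) follows from $|x^2-y^2|\ge|x-y|^2$ for $x,y\ge0$. The second follows from $\sigma(f)=\|L^*f\|$. □

## APPENDIX C

**Proof of Theorems 2.2 and 3.1.** We begin with Theorem 3.1(i). The idea is to localize in time only, with the IMS formula [7], and to factor exactly in frequency.

*Approximate factors.* We may take $K$ large. Let
$$J=\lfloor K^{1-\mu}/A_0\rfloor,\qquad \tilde T=T^{[J]}+\|T-T^{[J]}\|\,I.$$
Then $\tilde T\ge0$. Since $\mu<1$, (10) gives $\|T-\tilde T\|\le CK^{-2}$.

Let $M=\lfloor K/2\rfloor$. For $n\in\mathbb Z$, put $\chi_n(p)=\cos\big(\frac\pi2(p/M-n)\big)$ if $|p-nM|<M$, and $\chi_n(p)=0$ otherwise. Then $\sum_n\chi_n^2=1$, and we view each $\chi_n$ as a diagonal matrix. The entries of $\tilde T-\sum\chi_n\tilde T\chi_n$ are those of $\tilde T$ multiplied by
$$\tfrac12\sum_n\big(\chi_n(p)-\chi_n(q)\big)^2\le C|p-q|^2/K^2.$$
By (10) and the Schur test, this difference has norm at most $CK^{-2}$.

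Fix $n$. Let $l_-$ and $l_+$ be the smallest and largest lengths with $|p-nM|<M$, so that $l_+/l_-\le A_0K^\mu$. Enumerate the corresponding indices $i=(p,k)$ by increasing frequency $\xi_i$. The positive matrix $\chi_n\tilde T\chi_n$ is the Gram matrix of real vectors $y_i$, with $y_i\perp y_{i'}$ whenever $|\xi_i-\xi_{i'}|>\pi J/l_-$.

Apply the Gram–Schmidt procedure in this order, omitting zero residuals. Each $y_i$ is orthogonal to all the $y_{i'}$ with $\xi_{i'}<\xi_i-\pi J/l_-$, and hence to their residuals. We obtain a factorization $\chi_n\tilde T\chi_n=\Gamma_n\Gamma_n^*$ on the same index set, in which $\Gamma_n$ links only frequencies at distance at most $\pi J/l_-$. Since $Jl_+/l_-\le K$, the matrix $\Gamma_n$ has width $K$.

The index sets for even $n$ are disjoint, and so are those for odd $n$. Therefore
$$B=\Big(\sum_{n\text{ even}}\Gamma_n,\ \sum_{n\text{ odd}}\Gamma_n\Big)$$
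satisfies $BB^*=\sum\chi_n\tilde T\chi_n$. This proves (i).

The remaining statements use an operator form of Glaeser's inequality [11].

LEMMA C.1. *Let $T(x)\ge0$, $x\in\mathbb R$, be twice continuously differentiable in norm, with $\|T''\|\le M$. For $u>0$, let $R_u=(T+u)^{-1}$. Then*
$$\|R_u^{1/2}\,T'\,R_u^{1/2}\|\le\sqrt{M/(2u)}, \tag{29}$$
$$\|T(x)^{1/2}+T(-x)^{1/2}-2T(0)^{1/2}\|\le\frac8\pi\sqrt M\,|x|. \tag{30}$$

PROOF. Taylor's formula gives $0\le T\pm hT'+Mh^2/2$. The choice $h=\sqrt{2u/M}$ proves (29).

Since $R_u''=2R_uT'R_uT'R_u-R_uT''R_u$, it follows that $\|uR_u''\|\le2M/u$. Also $0\le uR_u\le I$. The second difference of $uR_u$ with step $x$ thus has norm at most $2\min(1,Mx^2/u)$. Inserting this bound in
$$T^{1/2}=\frac1\pi\int_0^\infty(I-uR_u)\,u^{-1/2}\,du$$
proves (30). □

*The square root.* Suppose that the lengths are equal, and let $U_z$ now multiply the coordinate $(p,k)$ by $e^{iz\cdot(p,k)}$. By (10), $U_z^*TU_z$ is smooth in norm, with bounded derivatives. Put $L_z=U_z^*T^{1/2}U_z$. Applying (30) along each line through the origin gives $\|L_z+L_{-z}-2L_0\|\le C|z|$.

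Let $B=\int\Phi_K(z)L_z\,dz$. Its entries are those of $T^{1/2}$ multiplied by $\hat\Phi\big((p-q)/K,(k-j)/K\big)$, so it is real and has width $K$. Since $\Phi$ is even and has integral $1$,
$$\|B-T^{1/2}\|\le C\int|\Phi_K(z)|\,|z|\,dz\le C/K.$$
This completes the proof of Theorem 3.1. □

*A Hölder amplitude.* Let $T\in\mathscr S$, and write $\mathrm{Op}(a)$ for the operator with symbol $a$. By Beals' theorem [1],
$$T(T+u)^{-1}=I-uR_u=\mathrm{Op}(a_u),$$
where all derivatives of $a_u$ are bounded. The spectral theorem gives
$$\sigma(f)^2=\int_0^\infty\|\mathrm{Op}(a_u)f\|^2\,du. \tag{31}$$

Put $n_u=\min(1,1/u)$ and $K_u=\max(1,u^{-1/2})$. Derivatives of $a_u$ correspond to derivatives of $W_z^*(I-uR_u)W_z$ in $z$. We differentiate the resolvent, using (29) for $u\le1$ and the bounds on the derivatives of $W_z^*TW_z$ for $u\ge1$. This gives
$$\|\mathrm{Op}(\partial_t^k\partial_\omega^ja_u)\|\le Cn_uK_u^{k+j},\qquad k+j\le2. \tag{32}$$

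Operator bounds control frequency averages of a symbol $a$ with bounded derivatives:
$$\frac1{2\pi}\int_{-K}^K|a(t,\omega+\zeta)|^2\,d\zeta\le\|\mathrm{Op}(a)\|\,\big(K\|\mathrm{Op}(a)\|+\|\mathrm{Op}(\partial_ta)\|\big). \tag{33}$$
To see this, reduce to $\omega=0$ by a modulation. The left side is then the supremum of $|y(t)|^2$, where $y=\mathrm{Op}(a)f$ and $f$ is a unit vector band-limited to $K$. Now use $|y(t)|^2\le\|y\|\,\|y'\|$ and $y'=\mathrm{Op}(\partial_ta)f+\mathrm{Op}(a)f'$.

Define $A(t,\omega)\in\mathbf L^2(du\,d\zeta)$ by
$$A(t,\omega)(u,\zeta)=(2K_u)^{-1/2}\,\mathbf 1_{\{|\zeta|\le K_u\}}\;a_u(t,\omega+\zeta)\,e^{i\zeta t}.$$
For $|\zeta|\le K_u$, we have $G_Af(\omega)(u,\zeta)=(2K_u)^{-1/2}G_{a_u}f(\omega+\zeta)$. Hence (31) gives (3).

For fixed $u$, (32) and (33) show that in $\mathbf L^2(d\zeta)$ this function has norm at most $Cn_u$, and its first derivatives in $(t,\omega)$ have norm at most $Cn_uK_u$. Thus $A$ is bounded and, for $|h|\le1$,
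$$|A(z+h)-A(z)|^2\le C\int_0^\infty n_u^2\min(1,|h|^2K_u^2)\,du\le C|h|^2\log(2/|h|).$$
Finally, expand $A$ in an orthonormal basis of functions satisfying $e(u,-\zeta)=\overline{e(u,\zeta)}$. Its components obey $A_n(t,-\omega)=\overline{A_n(t,\omega)}$, so they define real filters. This proves Theorem 2.2. □
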